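# AT HOW MANY POINTS MUST THE STUDENT t–STATISTIC BE ASYMPTOTICALLY NORMAL?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $T_n$ be the Student $t$–statistic of $n$ independent copies of an arbitrary real random variable $X$. We prove that there is an absolute constant $K$ with the following property. For any fixed $x\ge K$ and $y\ge Kx$, the distribution function of $T_n$ converges to the standard normal one at the two points $x$ and $y$ if and only if $X$ is centered and in the domain of attraction of the normal law. One inequality at each point is enough, and the result is stable under small errors in these inequalities. No single point suffices in general, but for symmetric $X$ any one point $y\ge K$ does. The constant $K$ is not computed.

*AMS 2020 subject classifications.* Primary: 60F05, 62E20. Secondary: 60F10.

*Key words and phrases:* Student $t$–statistic, self–normalized sums, domains of attraction, restricted convergence, exponential tilting.

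**1. Introduction.** Consider i.i.d. real random variables $X,X_1,X_2,\dots$, and write

$$S_n=\sum_{i=1}^nX_i,\qquad V_n^2=\sum_{i=1}^nX_i^2,\qquad R_n=\frac{S_n}{V_n},\qquad T_n=R_n\Big(\frac{n-1}{n-R_n^2}\Big)^{1/2},\tag{1.1}$$

so that $T_n$ is Student's statistic. Let $\Phi$ be the standard normal distribution function and $\bar\Phi=1-\Phi$. Giné, Götze and Mason (1997) proved that $\Pr\{T_n>x\}\to\bar\Phi(x)$ for *every* $x$ exactly when $X$ belongs to the domain of attraction of the normal law ($X\in DAN$) and $\mathbf EX=0$.

Our purpose is to show that two values of $x$ are enough. There is an absolute constant $K$ such that, if $x\ge K$ and $y\ge Kx$, the inequalities

$$\limsup_{n\to\infty}\Pr\{T_n>x\}\le\bar\Phi(x),\qquad\liminf_{n\to\infty}\Pr\{T_n>y\}\ge\bar\Phi(y)\tag{1.2}$$

already imply $X\in DAN$ and $\mathbf EX=0$ (Theorem 4.2). We assume no moments, symmetry, tightness or existence of a limit law. So a one–sided $t$–test that has the right asymptotic size at two small, well separated levels has the right size at all levels. The number two is optimal: for each real $x$ there is an $X\notin DAN$ with $\Pr\{T_n>x\}\to\bar\Phi(x)$ (Example 4.5).

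We derive this from a quantitative statement, Theorem 4.1, which bounds the tails of $X$ in terms of the errors allowed in (1.2). It also gives a dichotomy (Corollary 4.3). Unless $X$ is centered and in $DAN$, either the upper limit of the size of the test exceeds all small nominal levels by a fixed factor, or its lower limit is below a fixed power, greater than one, of all such levels. Our proof uses compactness and gives no numerical value for $K$. It therefore says nothing about a prescribed pair of levels such as 5% and 1%, and it does not treat two–sided tests.

The characterization of Giné, Götze and Mason had been conjectured by Logan et *al.* (1973), and the symmetric case appears in Griffin and Mason (1991). Chistyakov and Götze (2004) later determined all $X$ for which $T_n$ converges in law. Mason (2005) treated infinitesimal triangular arrays, and Li et *al.* (2026) arbitrary independent arrays. Wang and Zhou (2026) obtained the multivariate theorem, together with a criterion in terms of the second and fourth moments of the self–normalized sum. The hypotheses of these converse results concern the whole distribution of the statistic, whereas (1.2) gives no direct control of its moments or of its left tail. For sums with deterministic norming, Rossberg and Siegel (1975) showed that convergence to $\Phi$ on a half–line extends to the line. Theorem 4.2 contains the analogue for $T_n$.

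Our basic tool is the change of measure generated by $\theta X-\theta^2X^2/2$, combined with a partition according to the size of $V_n$. These devices come from the theory of self–normalized large and moderate deviations; see Shao (1997), Jing, Shao and Wang (2003) and Jing, Shao and Zhou (2008). Li et *al.* (2026) also use such tilts to prove a converse theorem, starting from the full normal limit. What is needed here is a comparison with $\bar\Phi$ whose relative error is proportional to the distance of $X$ from $DAN$, however small that distance is. Roughly, the logarithm of $\Pr\{T_n>x\}/\bar\Phi(x)$ has two parts. One is proportional to $x^2$ and may have either sign. The other is of constant order in $x$, and is positive outside $DAN$. They can cancel at one value of $x$, but not at two.

Section 2 shows that (1.2) makes the cumulant function of the tilt small. Section 3 gives the two comparisons with the normal tail, and Section 4 contains the main theorems and the example.

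We set $0/0=0$, and $T_n=\pm\infty$ when $R_n=\pm\sqrt n$. We assume $\Pr\{X\ne0\}>0$, since otherwise $T_n=0$ and there is nothing to prove. The letters $c,C$ denote positive absolute constants that may change from line to line, and the constants in $O(\cdot)$ are also absolute. "For small $\theta$" means on an interval $(0,\theta_*]$, where $\theta_*$ may depend on the law of $X$. The standard normal density is $\varphi$.

**2. Tilted self–normalized sums and a first bound on the cumulant function.** It is convenient to use a Poisson sample size. Let $N(t)$ be a Poisson process of rate one, independent of the $X_i$. Put $S=S_{N(t)}$, $V=V_{N(t)}$, $R=S/V$ and

$$p^+(x)=\limsup_{t\to\infty}\Pr\{R>x\},\qquad p^-(y)=\liminf_{t\to\infty}\Pr\{R>y\}.$$

For $x>0$ the event $T_n>x$ is the event $R_n>x\,(n/(n-1+x^2))^{1/2}$. Conditioning on $N(t)$, we get

$$p^+(x)\le\limsup_n\Pr\{T_n>x\},\qquad p^-(y')\ge\liminf_n\Pr\{T_n>y\}\tag{2.1}$$

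for $x\ge1$ and $0<y'<y$. The same inequalities hold with $R_n$ in place of $T_n$.

Let $\ell(u)=u-u^2/2$. For $\theta>0$ define

$$L_\theta=\theta S-\theta^2V^2/2=\sum_{i\le N(t)}\ell(\theta X_i),\qquad Q_\theta=\theta^2V^2.$$

Since $L_\theta=\theta VR-(\theta V)^2/2$, we have for $y>0$

$$\{L_\theta>y^2/2\}\subset\{R>y\}\subset\{L_\theta>y^2/2-(\theta V-y)^2/2\}.\tag{2.2}$$

Inside expectations we abbreviate $u=\theta X$ and $\ell=\ell(u)$. We shall work with the following functions of $\theta$:

$$\psi=\mathbf E(e^\ell-1),\qquad G=\mathbf E\frac{u^2}{1+u^2},\qquad B=\mathbf E(|u|^3\wedge1),$$

$$I=\mathbf Eu^2e^\ell,\qquad J=\mathbf Eu^4e^\ell,\qquad\mu=\mathbf E\ell e^\ell,\qquad v=\mathbf E\ell^2e^\ell.$$

A dot denotes the derivative with respect to $\log\theta$. The function $G$ is strictly increasing, $G(0+)=0$, and $\dot G=2\mathbf E[u^2/(1+u^2)^2]$. Comparison of the integrands gives

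$$\dot G\le2G,\qquad B+|\ddot G|+|\dot I|\le CG,\qquad I+J+v\le C\dot G,\qquad\dot G(r\theta)\ge r^2\dot G(\theta)\ \ (0<r\le1).\tag{2.3}$$

Let $P_\theta$ be the probability with density $\exp(L_\theta-t\psi(\theta))$, and $E_\theta$ its expectation. Under $P_\theta$ the observations up to time $t$ form a Poisson process with intensity $e^{\ell(\theta z)}\Pr\{X\in dz\}$ per unit time. Hence $L_\theta$ has mean $t\mu$ and variance $tv$, and $Q_\theta$ has mean $tI$ and variance $tJ$. For $|\lambda|\le1/4$,

$$\log E_\theta e^{\lambda(Q_\theta-tI)}=t\,\mathbf E\big[(e^{\lambda u^2}-1-\lambda u^2)e^\ell\big]\le\lambda^2t\,\mathbf Eu^4e^{\ell+u^2/4}\le C\lambda^2tB.\tag{2.4}$$

We use the same partition twice. Given $y\ge2$ and $\theta_0>0$, put

$$\theta_j=\theta_0e^{j/y},\qquad A_j=\{R>y,\ y\le\theta_jV<ye^{1/y}\},\qquad j\in\mathbf Z.$$

These events partition $\{R>y\}$, and by (2.2)

$$L_{\theta_j}>y^2/2-2\quad\text{and}\quad y^2\le Q_{\theta_j}\le y^2+4y\qquad\text{on }A_j.\tag{2.5}$$

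For fixed $\theta_*$, the union of the $A_j$ with $\theta_j>\theta_*$ lies in $\{V<2y/\theta_*\}$, so its probability tends to zero as $t\to\infty$. Also, by the last inequality in (2.3), for every $\gamma>0$,

$$\sum_jt\dot G(\theta_j)e^{-\gamma tG(\theta_j)}\le Cy\int_0^\infty t\dot Ge^{-\gamma tG}\,\frac{d\theta}\theta\le\frac{Cy}\gamma.\tag{2.6}$$

The first inequality in (1.2) bounds $\psi$ from above.

**2.1. Lemma.** *For each $\eta\in(0,1)$ there is $x(\eta)$ such that, if $x\ge x(\eta)$ and $p^+(x)\le3\bar\Phi(x)$, then $\psi\le\eta G$ for small $\theta$.*

Proof. Suppose that $\psi>\eta G$ along a sequence $\theta\to0$. We have $0\le\mu-\psi=\mathbf E(\ell e^\ell-e^\ell+1)\le CG$. So, along this sequence, $\psi\le\mu\le C\psi/\eta$ and $v\le C\mu/\eta$. Choose $t$ with $t\mu=x^2/2+x^{3/2}$. Then $t\to\infty$, $t\psi\ge c\eta x^2$ and $tv\le Cx^2/\eta$. By Chebyshev's inequality,

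$$P_\theta\{x^2/2<L_\theta<x^2/2+2x^{3/2}\}\ge1-C/(\eta x)\ge1/2$$

if $x$ is large. Now (2.2) gives $p^+(x)\ge\frac12\exp(c\eta x^2-x^2/2-2x^{3/2})$. For large $x$ this exceeds $3\bar\Phi(x)$. □

The function $3(e^{\ell(u)}-1)-(e^{\ell(3u)}-1)+u^2/(1+u^2)$ is $O(u^2)$ at zero and negative for large $|u|$. It is therefore at most $Cu^2e^{\ell(u)}$, which gives $3\psi(\theta)\le\psi(3\theta)-G(\theta)+CI(\theta)$. As $G(3\theta)\le9G(\theta)$, there is an absolute $C_1\ge1$ such that

$$\psi(3\theta)\le G(3\theta)/36\quad\Longrightarrow\quad\psi(\theta)\le-G(\theta)/4+C_1I(\theta).\tag{2.7}$$

The second inequality in (1.2) produces many points where $\psi/G$ is nearly zero.

**2.2. Lemma.** *There is an absolute constant $C_0$ such that, for each $\gamma\in(0,1)$, one can find $\eta\in(0,\gamma]$ and $y_0$ with the following property. Assume that*

$$\psi\le\eta G\ \text{ for small }\theta,\qquad p^-(y)\ge e^{-(1/2+\eta)y^2}\ \text{ for some }y\ge y_0.\tag{2.8}$$

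*Then for every sufficiently small $s>0$ there is $\theta$ with*

$$s/C_0\le G(\theta)\le C_0s,\qquad|I(\theta)-s|\le\gamma s,\qquad\psi(\theta)\ge-\gamma G(\theta).\tag{2.9}$$

Proof. Let $\psi\le\eta G$ on $(0,3\theta_*]$, with $\eta\le1/36$. Put $t=y^2/s$ and use the partition with $\theta_0=1$. For $\theta=\theta_j$ and $|\lambda|\le1/4$, (2.5) gives

$$\mathbf 1_{A_j}\le y^{-2}Q_\theta\exp\{L_\theta-y^2/2+2+\lambda(Q_\theta-y^2)+y\}.$$

Moreover,

$$\mathbf E\big[Q_\theta e^{L_\theta+\lambda Q_\theta}\big]=t\,\mathbf E\big[u^2e^{\ell+\lambda u^2}\big]\exp\{t\,\mathbf E(e^{\ell+\lambda u^2}-1)\}.$$

Estimating the exponent as in (2.4), we find, with an absolute $C_2\ge1$,

$$\Pr(A_j)\le Cy^{-2}e^{-y^2/2+y}\,t\dot Ge^{tH_\lambda},\qquad H_\lambda=\psi+\lambda(I-s)+C_2\lambda^2G.\tag{2.10}$$

We claim that there is $c_\gamma>0$, depending only on $\gamma$, with the following property when $\eta$ is small in terms of $\gamma$. If $\theta\le\theta_*$ violates (2.9), then $H_\lambda\le-c_\gamma(s+G)$ for some $|\lambda|\le1/4$. There are four cases.

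a) $G<s/C_0$. Then $H_{1/4}\le CG-s/4\le-s/8$, if $C_0$ is large.

b) $G>C_0s$. Let $\lambda_0=1/(16C_1C_2)$. Combine the bound (2.7), with weight $\lambda_0/C_1$, and the bound $\psi\le\eta G$. This gives $\psi\le\eta G-\lambda_0G/(4C_1)+\lambda_0I$. Hence, if $\eta\le\lambda_0/(16C_1)$ and $C_0\ge16C_1$,

$$H_{-\lambda_0}\le-\lambda_0G/(8C_1)+\lambda_0s\le-\lambda_0G/(16C_1).$$

c) $s/C_0\le G\le C_0s$ and $\psi<-\gamma G$. Take $\lambda=0$.

d) $s/C_0\le G\le C_0s$ and $|I-s|>\gamma s$. Take $|\lambda|=\gamma/(4C_0C_2)$, with sign opposite to that of $I-s$. Then $H_\lambda\le\eta C_0s-\frac34|\lambda|\gamma s\le-\frac12|\lambda|\gamma s$ for small $\eta$.

This proves the claim. Suppose now that (2.9) has no solution along a sequence $s\to0$. Summing (2.10) over $\theta_j\le\theta_*$ by means of (2.6), we obtain

$$p^-(y)\le Cc_\gamma^{-1}\exp(-y^2/2+y-c_\gamma y^2).$$

This contradicts (2.8) if $\eta\le c_\gamma/2$ and $y_0$ is large. □

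Analyticity extends the conclusion from these points to all small $\theta$. This is the main result of the section.

**2.3. Proposition.** *For each $\zeta>0$ there are $\eta\in(0,1)$ and $y_0$, depending only on $\zeta$, such that (2.8) implies $\limsup_{\theta\to0}|\psi|/G\le\zeta$.*

Proof. Suppose that this fails for some $\zeta$. For each $k\ge2$ there is then a law, whose functions we mark by the index $k$, with three properties: $\limsup|\psi_k|/G_k>\zeta$; $\psi_k\le G_k/k$ for small $\theta$; and the conclusion of Lemma 2.2 holds with $\gamma=1/k$.

Choose $q_k$ with $|\psi_k(q_k)|>\zeta g_k$, where $g_k=G_k(q_k)$. We take it so small that:

a) for every $i\ge1$, (2.9) has a solution $\tau_{k,i}$ with $s=(1+1/i)g_k$ and $\gamma=1/k$;

b) $\psi_k\le G_k/k$ on $(0,k\theta]$ whenever $G_k(\theta)\le2C_0g_k$.

At $\tau=\tau_{k,i}$ we have $\dot G_k(\tau)\ge cI_k(\tau)\ge cg_k$. By (2.3), $G_k(\tau)-G_k(\tau/2)\ge cg_k$, while $G_k(\tau)\le2C_0g_k$. So, for fixed $k$, a family of points $\tau_{k,i}$ whose mutual ratios lie outside $(1/2,2)$ has at most $C$ members. Every $\tau_{k,i}$ is within a factor 2 of a member of a maximal such family. Pass to a diagonal subsequence of $k$ and apply the pigeonhole principle. We obtain points $w_k\in\{\tau_{k,i}:i\ge1\}$ and an infinite set of indices $i$ for which

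$$\tau_{k,i}/w_k\to z_i\in[1/2,2].$$

The functions $z\mapsto I_k(w_kz)/g_k$ are uniformly Lipschitz on $[1/2,2]$ by (2.3), and $I_k(\tau_{k,i})/g_k\to1+1/i$. Hence the $z_i$ are distinct.

The functions $f_k(z)=\psi_k(w_kz)/g_k$ extend analytically to the sector $|\arg z|<\pi/4$. They are locally uniformly bounded there, because $|f_k(1)|\le2C_0/k$ and

$$\big|e^{\ell(zu)}-1-z(e^{\ell(u)}-1)\big|\le C(z)\,u^2/(1+u^2),$$

with $C(z)$ locally bounded. By a) and b), $f_k(\tau_{k,i}/w_k)\to0$. Every subsequential limit of $f_k$ thus vanishes at infinitely many points of $[1/2,2]$. By Montel's theorem and the identity theorem, $f_k\to0$ locally uniformly.

Fix $D>1$. On $[w_k/D,Dw_k]$ we have $G_k\ge g_k/(C_0D^2)$, so $\psi_k\ge-G_k/8$ there for large $k$. By b) and (2.7), $I_k\ge G_k/(8C_1)$ on this interval. Hence $\dot G_k\ge cG_k$ there, with $c$ independent of $D$. For a suitable absolute $D$ it follows that

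$$G_k(w_k/D)\le2C_0D^{-c}g_k<g_k<C_0^{-1}D^cg_k\le G_k(Dw_k).$$

Therefore $q_k/w_k\in[1/D,D]$, and $\psi_k(q_k)/g_k\to0$. This contradicts the choice of $q_k$. □

**3. Two comparisons with the normal tail.** With all limits taken as $\theta\to0$, define

$$m_+=\limsup\frac\psi G,\qquad m_-=-\liminf\frac\psi G,\qquad m=\max(m_+,m_-)=\limsup\frac{|\psi|}G,$$

$$\varepsilon=\limsup\frac JG,\qquad\omega=m^{1/3}(m+\varepsilon)^{2/3}.$$

By (2.3), $\varepsilon\le C$. *Throughout this section we assume $m<m_0$*, where $m_0\le1/36$ is an absolute constant that will be decreased finitely many times. In particular $\omega\le Cm^{1/3}$.

Differentiation under the expectation gives $\dot\psi=\mathbf E(u-u^2)e^\ell$, $\ddot\psi-\dot\psi=J-2\mathbf Eu^3e^\ell$ and $\dot I=2I+\mathbf Eu^3e^\ell-J$. Consequently

$$2\mu=I+2\dot\psi,\qquad v=I-\tfrac14J+\tfrac12(\ddot\psi-\dot\psi),\qquad\dot I=2v-\tfrac32(\ddot\psi-\dot\psi).\tag{3.1}$$

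The term $-J/4$ is the source of the theorem. When $\psi$ is negligible, it makes the tilted variance of $L_\theta$ smaller than twice its tilted mean. For Brownian motion the two are equal.

**3.1. Lemma.** i) *For small $\theta$, each of $\dot G,I,\dot I,\mu,v$ lies between $cG$ and $CG$.*

ii) $\limsup B/G\le C\varepsilon$ *and* $\limsup(|\dot\psi|+|\ddot\psi|)/G\le C\omega$.

iii) *There are an absolute $\beta\in(0,2]$ and some $\theta_*>0$ such that, with $h(s)=\min(s^2,|s|^\beta)$,*

$$\mathbf E\big[(1-\cos s\ell)e^\ell\big]\ge cG(\theta)h(s)\qquad\text{for }\theta\le\theta_*,\ |s|\le\theta_*/\theta.$$

Proof. For small $\theta$, (2.7) and $\psi\ge-G/8$ give $I\ge G/(8C_1)$. So $\dot G\ge\beta G$ for an absolute $\beta\in(0,2]$. Put $U(\theta)=\mathbf E[u^2;|u|\le1]$. For fixed $D>1$ and small $\theta$,

$$\beta G(\theta)\le\dot G(D\theta)\le2D^2U(\theta)+2D^{-2}\Pr\{|u|>1\}\le2D^2U(\theta)+4D^{-2}G(\theta).$$

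Taking $D^2=8/\beta$ yields $U\ge cG$, and hence $v\ge cU\ge cG$.

On the event $|u|\le\min(1,1/|s|)$ we have $(1-\cos s\ell)e^\ell\ge cs^2u^2$. The expectation in iii) is therefore at least $cs^2U(\theta)$ if $|s|\le1$. If $1\le|s|\le\theta_*/\theta$, it is at least $cU(|s|\theta)\ge cG(|s|\theta)\ge c|s|^\beta G(\theta)$. This proves iii).

Let $\varepsilon_1>\varepsilon$, and take $\theta_*$ so small that also $J\le\varepsilon_1G$ on $(0,\theta_*]$. If $j\in\mathbf Z$ and $2^{-j}\theta\le\theta_*$, then

$$\Pr\{2^{j-1}<|u|\le2^j\}\le CJ(2^{-j}\theta)\le C\varepsilon_1G(2^{-j}\theta).$$

For $\theta\le\theta_*$, the value $G(2^{-j}\theta)$ is at most $2^{-\beta j}G(\theta)$ if $j\ge0$, and at most $4^{|j|}G(\theta)$ if $j<0$. Multiply by $8^j\wedge1$ and sum. The remaining $j$ involve only $|u|<\theta/\theta_*$ and contribute at most $2(\theta/\theta_*)G(\theta)$ to $B$. The first part of ii) follows.

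Since $e^{\ell(u)}-1=u+O(u^3)$ at zero, comparison of the integrands gives $|\dddot\psi-\psi|\le CB$. Thus $\limsup|\dddot\psi|/G\le C(m+\varepsilon)$. Taylor's formula in $\log\theta$, with steps $\pm r$ and $0<r\le1$, now gives

$$\limsup(|\dot\psi|+|\ddot\psi|)/G\le C\big(mr^{-2}+r(m+\varepsilon)\big).$$

Take $r=(m/(m+\varepsilon))^{1/3}$, or let $r\to0$ if $m=0$. This completes ii). The assertions on $\mu$ and $\dot I$ in i) follow from (3.1) when $m_0$ is small. □

Let $(L',W')$ be the value of $(L_\theta,\,Q_\theta-tI)$ at time $t/2$, so that $W'$ is centered by $tI/2$. Let $(L'',W'')$ be the increment of this pair from $t/2$ to $t$. The two pairs are i.i.d. under $P_\theta$.

**3.2. Lemma.** *Fix $y\ge1$, and let $t=t(\theta)$ satisfy $cy^2\le tG(\theta)\le Cy^2$.*

i) *For $\theta\le\theta_*$ and every interval $\Delta$ of length $|\Delta|$,*

$$P_\theta\{L''\in\Delta\}\le C(|\Delta|+\theta/\theta_*)/y.$$

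ii) *Put $b=t\mu-y^2/2$ and $\sigma^2=tv$. As $\theta\to0$,*

$$\Pr\{L_\theta>y^2/2\}=e^{t\psi-y^2/2}\Big[\int_0^\infty e^{-w}\varphi\Big(\frac{w-b}\sigma\Big)\frac{dw}\sigma+O\Big(\frac\varepsilon{y^2}\Big)+o(1)\Big].$$

Proof. By Lemma 3.1 iii), the characteristic functions of $L''$ and $L_\theta$ under $P_\theta$ are bounded in modulus by $e^{-cy^2h(s)}$ for $|s|\le\theta_*/\theta$. The inequality of Esseen (1968) states that a random variable with characteristic function $f$ falls in an interval of length $r$ with probability at most $Cr\int_{|s|\le1/r}|f(s)|\,ds$. Taking $r=|\Delta|+\theta/\theta_*$ proves i).

Put $\xi=L_\theta-y^2/2$. The probability in ii) equals $e^{t\psi-y^2/2}E_\theta[e^{-\xi};\xi>0]$. The mean $b$ and variance $\sigma^2$ of $\xi$ are bounded as $\theta\to0$. It therefore suffices to consider a sequence along which $b$ and $\sigma$ converge and $\xi$ converges in law. We keep the letters $b,\sigma$ for the limits.

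The exponent of the characteristic function of $\xi$ differs from its second order Taylor polynomial by at most $t|s|^3\mathbf E|\ell|^3e^\ell\le Ct|s|^3B$. We also have $|e^z-e^{z'}|\le|z-z'|\max(|e^z|,|e^{z'}|)$. So the limiting characteristic function $f$ satisfies

$$\big|f(s)-e^{ibs-\sigma^2s^2/2}\big|\le C\varepsilon y^2|s|^3e^{-cy^2h(s)},\qquad s\in\mathbf R.$$

The right side has integral at most $C\varepsilon/y^2$. Hence the limit law has a density that is uniformly within $C\varepsilon/y^2$ of the $N(b,\sigma^2)$ density. The function $e^{-w}\mathbf 1_{w>0}$ is bounded, has integral one and has a single discontinuity, so ii) follows. □

Define

$$M(\sigma)=\int_0^\infty e^{-w}\varphi(w/\sigma)\,\frac{dw}\sigma=e^{\sigma^2/2}\bar\Phi(\sigma).$$

The quantity $-\sigma M'(\sigma)/M(\sigma)$ is the mean of the probability density on $(0,\infty)$ proportional to $e^{-w}\varphi(w/\sigma)$. Thus

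$$c\le-\sigma M'(\sigma)/M(\sigma)\le1,\qquad c\le\sigma M(\sigma)\le1\qquad(\sigma\ge1).\tag{3.2}$$

**3.3. Lemma.** *If $x$ exceeds an absolute constant, then*

$$\log\frac{p^+(x)}{\bar\Phi(x)}\ge\limsup_{\theta\to0}\Big(\frac{x^2\psi}{2\mu}+c\,\frac JG\Big)-C\omega-\frac{C\varepsilon}x.$$

Proof. Apply Lemma 3.2 ii) with $y=x$ and $t=x^2/(2\mu)$. Then $b=0$ and $x^2/\sigma^2=2\mu/v$. By (2.2) and (3.2),

$$\log\frac{\Pr\{R>x\}}{\bar\Phi(x)}\ge\frac{x^2\psi}{2\mu}+\log\frac{M(\sigma)}{M(x)}-\frac{C\varepsilon}x-o(1).$$

By (3.1) and Lemma 3.1, $2\mu-v=J/4+\rho$, where $|\rho|\le(C\omega+o(1))G$. Both $\mu$ and $v$ are comparable to $G$. So (3.2) gives

$$\log\frac{M(\sigma)}{M(x)}\ge c\,\frac{(2\mu-v)^+}G-C\,\frac{(2\mu-v)^-}G\ge c\,\frac JG-C\omega-o(1).$$

Since $t\to\infty$ as $\theta\to0$, the lemma follows. □

For a bound in the other direction we must also estimate the part of $\{R>y\}$ on which $L_\theta\le y^2/2$.

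**3.4. Lemma.** *If $m_->0$ and $y$ exceeds an absolute constant, then*

$$\log\frac{p^-(y)}{\bar\Phi(y)}\le C(\varepsilon+m)-cm_-y^2.$$

Proof. Put $a=y^2/2$, $\bar\varepsilon=\varepsilon+m$ and $\kappa=\psi/G$. Note that $m>0$. By Lemma 3.1 and (2.3), we may decrease $\theta_*$ so that Lemma 3.1 i) holds on $(0,\theta_*]$ and, on the same interval,

$$|\psi|\le2mG,\qquad B+J\le C\bar\varepsilon G,\qquad|\dot\psi|+|\ddot\psi|\le C\min(\bar\varepsilon,m^{1/3})G,\qquad|\ddot\kappa|\le Cm^{1/3}.$$

Let $\theta_0\to0$ along a sequence with $\kappa(\theta_0)\to-m_-$. Then $\dot\kappa(\theta_0)\to0$, since otherwise Taylor's formula would give $\liminf\kappa<-m_-$. Put $t=y^2/I(\theta_0)$ and use the partition $\{A_j\}$ based at $\theta_0$. For $|j|\le y$ we have $cy^2\le tG(\theta_j)\le Cy^2$. Far enough along the sequence, Taylor's formula for $\kappa$ therefore gives

$$t\psi(\theta_j)\le-cm_-y^2+Cm^{1/3}j^2,\qquad|j|\le y.\tag{3.3}$$

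We divide $\{R>y\}$ into four parts. The integer $j_0$ below is an absolute constant, fixed in the third step, and we assume $y>j_0+1$.

*The event $L_{\theta_0}>a$.* In Lemma 3.2 ii) we now have $b/\sigma^2=\dot\psi/v$ and $\sigma^2/y^2=v/I$. If $m_0$ is small, then $|b/\sigma^2|\le1/2$. Since $\varphi((w-b)/\sigma)\le e^{wb/\sigma^2}\varphi(w/\sigma)$, the integral in that lemma is at most $M(\tilde\sigma)$, where $\tilde\sigma=\sigma(1-b/\sigma^2)$. By (3.1), $|\log(\tilde\sigma/y)|\le C\bar\varepsilon$. Hence (3.2) and (3.3) yield

$$\Pr\{L_{\theta_0}>a\}\le e^{-a-cm_-y^2}\big(M(y)e^{C\bar\varepsilon}+C\bar\varepsilon/y^2\big)+o(1).\tag{3.4}$$

*The events $A_j\cap\{L_{\theta_0}\le a\}$ with $|j|\le j_0$.* On their union, $Y=\theta_0V-y$ satisfies $|Y|\le2(j_0+1)$, and $-Y^2/2<L_{\theta_0}-a\le0$ by (2.2). Also $|Y|\le|Q_{\theta_0}-y^2|/y=|W'+W''|/y$, so that

$$Y^2/2\le2\max(W'^2,W''^2)/y^2.$$

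Change measure and use the symmetry between the two halves. The probability of the union is at most

$$Ce^{t\psi(\theta_0)-a}\,P_{\theta_0}\{-2W'^2/y^2<L'+L''-a\le0\}.$$

Condition on $(L',W')$ and apply Lemma 3.2 i). As $E_{\theta_0}W'^2=tJ(\theta_0)/2\le C\bar\varepsilon y^2$, the last expression is at most

$$C\bar\varepsilon y^{-1}e^{-a-cm_-y^2}+o(1).\tag{3.5}$$

*The events $A_j$ with $j_0<|j|\le y$.* Put $d_j=|tI(\theta_j)-y^2|$. Since $\dot I\ge cI\ge cG$ on $(0,\theta_*]$ and $tI(\theta_0)=y^2$,

$$d_j\ge c|j|y\quad(|j|\le y),\qquad d_j\ge c\big(y^2+tG(\theta_j)\big)\quad(|j|>y,\ \theta_j\le\theta_*).\tag{3.6}$$

If $j_0$ is large, then $d_j\ge8y$ for all these $j$ with $|j|>j_0$. By (2.5), on $A_j$ one of the variables $|W'|,|W''|$ formed at $\theta_j$ is then at least $d_j/4$.

Let $\theta\le\theta_*$, $0<\lambda\le1/4$ and $\lambda d\ge4$. From (2.4) and $e^z-1\le ze^z$ we get

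$$P_\theta\{|W'|\ge d/4\}\le\frac{E_\theta\cosh(\lambda W')-1}{\cosh(\lambda d/4)-1}\le C\bar\varepsilon\lambda^2tG\exp(C\lambda^2tG-\lambda d/4).\tag{3.7}$$

For $j_0<|j|\le y$ take $\lambda=c_1|j|/y$, where $c_1$ is a small absolute constant. Then fix $j_0$ so large that $\lambda d_j\ge4$. By (3.6), the right side of (3.7) is at most $C\bar\varepsilon e^{-cj^2}$.

Lemma 3.2 i), summed over unit intervals, shows that

$$E_{\theta_j}\big[e^{-(L''+r)};\,L''+r>-2\big]\le C/y\qquad\text{for all }r\in\mathbf R.$$

Changing measure, using (2.5) and conditioning on $(L',W')$, we obtain

$$\Pr(A_j)\le Cy^{-1}e^{t\psi(\theta_j)-a}P_{\theta_j}\{|W'|\ge d_j/4\}\le C\bar\varepsilon y^{-1}e^{t\psi(\theta_j)-a-cj^2}.$$

If $m_0$ is small, (3.3) shows that the sum of these probabilities also obeys the bound (3.5).

*The events $A_j$ with $|j|>y$.* Those with $\theta_j>\theta_*$ have total probability $o(1)$. For the others, use (3.6) and (3.7) with $\lambda$ a small absolute constant. Since $\psi\le2m_0G$, for small $m_0$ we get

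$$\Pr(A_j)\le2e^{t\psi(\theta_j)-a+2}P_{\theta_j}\{|W'|\ge d_j/4\}\le C\bar\varepsilon e^{-a-cy^2}\,tG(\theta_j)e^{-ctG(\theta_j)}.$$

By $G\le C\dot G$ and (2.6), the sum is at most $C\bar\varepsilon ye^{-a-cy^2}$. Since $m_-\le1$, this is again bounded by (3.5).

Add the four estimates, and recall that $\bar\Phi(y)=e^{-a}M(y)$ and $M(y)\ge c/y$. As $t\to\infty$ along our sequence,

$$p^-(y)\le\bar\Phi(y)\,e^{-cm_-y^2}\big(e^{C\bar\varepsilon}+C\bar\varepsilon\big).$$

Taking logarithms finishes the proof. □

**4. Two critical values and the domain of attraction of the normal law.** Set

$$\Lambda(X)=\limsup_{z\to\infty}\frac{z^2\Pr\{|X|>z\}}{\mathbf E(X^2\wedge z^2)}\in[0,1].$$

By the classical criterion, a non–degenerate $X$ is in $DAN$ if and only if $\Lambda(X)=0$, and in that case $\mathbf E|X|<\infty$ (Feller, 1971, Section XVII.5). We have $\Pr\{|u|>1\}\le B$ and $G\le\mathbf E(u^2\wedge1)$. So Lemma 3.1 ii) gives

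$$\Lambda(X)\le C\varepsilon\qquad\text{whenever }m<m_0.\tag{4.1}$$

We first prove the quantitative form of the result.

**4.1. Theorem.** *There is an absolute constant $K\ge2$ with the following property. Let $x\ge K$, $y\ge Kx$ and $0\le\delta\le1$, and suppose that*

$$\limsup_n\Pr\{T_n>x\}\le e^\delta\,\bar\Phi(x),\qquad\liminf_n\Pr\{T_n>y\}\ge e^{-\delta y^2/x^2}\,\bar\Phi(y).\tag{4.2}$$

*Then $\Lambda(X)\le K\delta$.*

Proof. Take $\eta$ and $y_0$ from Proposition 2.3 with $\zeta=m_0/2$. If $K$ is large, (2.1) and Lemma 2.1 give $\psi\le\eta G$ for small $\theta$. Also $y-1\ge y_0$ and

$$p^-(y-1)\ge e^{-y^2/x^2}\bar\Phi(y)\ge e^{-(1/2+\eta)(y-1)^2}.$$

Hence $m<m_0$, and Section 3 applies.

Use Lemma 3.4 at $y'<y$, together with (2.1), and let $y'\uparrow y$. This gives

$$\max(m_-,0)\le C\Big(\frac\delta{x^2}+\frac{\varepsilon+m}{y^2}\Big),\tag{4.3}$$

which is trivial if $m_-\le0$. Next, since $\omega\le\varepsilon+m$, Lemma 3.3 gives $m_+\le C(\delta+\varepsilon+m)/x^2$. For large $K$ these two bounds imply

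$$m\le C(\delta+\varepsilon)x^{-2},\qquad\omega\le C(\delta+\varepsilon)x^{-2/3}.$$

Now use Lemma 3.3 again, along a sequence on which $J/G\to\varepsilon$. With (4.3), it yields

$$c\varepsilon\le\delta+Cx^2\max(m_-,0)+C\omega+\frac{C\varepsilon}x\le C\delta+C(\delta+\varepsilon)\Big(\frac{x^2}{y^2}+x^{-2/3}\Big).$$

The last bracket is at most $2K^{-2/3}$. For large $K$ we conclude that $\varepsilon\le C\delta$, and (4.1) completes the proof. □

The main theorem is the case $\delta=0$.

**4.2. Theorem.** *Let $K$ be as in Theorem 4.1, and fix $x\ge K$ and $y\ge Kx$. For any real random variable $X$, the following are equivalent:*

a) *$X\in DAN$ and $\mathbf EX=0$.*

b) *$T_n$ converges in law to $N(0,1)$.*

c) *$\Pr\{T_n>x\}\to\bar\Phi(x)$ and $\Pr\{T_n>y\}\to\bar\Phi(y)$.*

d) *$\limsup_n\Pr\{T_n>x\}\le\bar\Phi(x)$ and $\liminf_n\Pr\{T_n>y\}\ge\bar\Phi(y)$.*

Proof. That a) implies b) is the sufficiency part of Theorems 3.3 and 3.4 of Giné, Götze and Mason (1997). Clearly b) implies c), and c) implies d).

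Assume d). By Theorem 4.1, $\Lambda(X)=0$. So $X$ is constant or in $DAN$, and $\mathbf E|X|<\infty$ in either case. Then, almost surely, $S_n/n\to\mathbf EX$ and

$$\frac{V_n^2}{n^2}\le\frac{\max_{i\le n}|X_i|}n\cdot\frac1n\sum_{i\le n}|X_i|\to0.$$

If $\mathbf EX>0$, it follows that $\Pr\{T_n>x\}\to1$. If $\mathbf EX<0$, it follows that $\Pr\{T_n>y\}\to0$. Both contradict d). Hence $\mathbf EX=0$. As $X$ is not almost surely zero, it is not constant, and a) holds. □

In particular, if $\Pr\{T_n>z\}\to\bar\Phi(z)$ for all $z$ in some set that is unbounded above, then $T_n$ is asymptotically $N(0,1)$. The hypotheses on $T_n$ entered only through (2.1) and the law of large numbers, so both theorems also hold for $S_n/V_n$. Replacing $X$ by $-X$ gives the versions for the left tail, and replacing it by $X-a$ gives those for the test of the hypothesis $\mathbf EX=a$.

**4.3. Corollary.** *Unless $X\in DAN$ and $\mathbf EX=0$, at least one of the following holds:*

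$$\liminf_{x\to\infty}\ \limsup_{n\to\infty}\frac{\Pr\{T_n>x\}}{\bar\Phi(x)}>1,\qquad\limsup_{y\to\infty}\frac1{y^2}\log\liminf_{n\to\infty}\Pr\{T_n>y\}<-\frac12.$$

Proof. Suppose that both fail, and let $0<\delta\le1$. There is $x\ge K$ satisfying the first inequality in (4.2). Since $y^{-2}\log\bar\Phi(y)\to-1/2$, there is then $y\ge Kx$ satisfying the second. Thus $\Lambda(X)\le K\delta$, and letting $\delta\to0$ gives $\Lambda(X)=0$. The argument for the mean in Theorem 4.2 applies unchanged, because the first bound in (4.2) is less than one and the second is positive. □

**4.4. Remark.** *The symmetric case.* After enlarging $K$ if necessary, the following holds: *if $X$ is symmetric and $\liminf_n\Pr\{T_n>y\}\ge\bar\Phi(y)$ for one $y\ge K$, then $X\in DAN$.*

Indeed, symmetry gives

$$\psi=-\mathbf E\big(1-e^{-u^2/2}\cosh u\big)\le-c\,\mathbf E(u^4\wedge1)\le-cJ.$$

So Proposition 2.3 applies without the help of Lemma 2.1 and gives $m<m_0$. Moreover $m=m_-\ge c\varepsilon$. If $m>0$, then Lemma 3.4 at $y'\uparrow y$ and (2.1) give $cmy^2\le Cm$, which is impossible for large $K$. Hence $m=\varepsilon=0$, and $X\in DAN$ by (4.1).

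Without symmetry one point is never enough, wherever it is placed.

**4.5. Example.** Fix $x\in\mathbf R$. Let $Y_i$ be i.i.d. standard Cauchy variables and put $X_i=Y_i+b$, where $b\in\mathbf R$. By the series representation of LePage, Woodroofe and Zinn (1981),

$$\Big(\frac1n\sum_{i\le n}Y_i,\ \frac1{n^2}\sum_{i\le n}Y_i^2\Big)\ \to\ (Z_1,Z_2^2)=\Big(\frac2\pi\sum_{i\ge1}\frac{r_i}{\Gamma_i},\ \frac4{\pi^2}\sum_{i\ge1}\frac1{\Gamma_i^2}\Big)$$

in law. Here $Z_2>0$, the $\Gamma_i$ are the arrival times of a Poisson process of rate one, and the $r_i$ are independent symmetric signs, independent of the $\Gamma_i$. It follows that $R_n$, and hence $T_n$, converges in law to $(Z_1+b)/Z_2$.

Given the $\Gamma_i$, the variable $Z_2$ is constant, while $Z_1$ is a Rademacher series with infinitely many non–zero coefficients and so has no atoms. Thus $Z_1-xZ_2$ has a continuous distribution, and

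$$\lim_n\Pr\{T_n>x\}=\Pr\{Z_1-xZ_2>-b\}.$$

The right side is continuous in $b$ and increases from 0 to 1, so it equals $\bar\Phi(x)$ for some $b$. For that $b$, the $t$–test with critical value $x$ has exactly its nominal asymptotic size, although $\mathbf E|X|=\infty$ and therefore $X\notin DAN$.

By Theorem 4.2 and Example 4.5, the least number of points at which convergence of the distribution function of $T_n$ to $\Phi$ forces convergence everywhere, for every $X$, is two.
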